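# Long-time Average Cost Bounds under Small Feedback: The Attainable Order of Accuracy for a Cylinder Wake Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a lower bound on the error of polynomial bounds of long-time average cost under small feedback, and a construction that attains it up to a constant factor in the exponent. The setting is the three-mode wake model on which Huang and Chernyshenko tested their small-feedback method, under explicit non-degeneracy conditions on its parameters. The controller is $\epsilon u_1$, where $u_1$ is linear in the oscillatory modes, affine in the shift mode, and not identically zero on the limit cycle. Their parameters and their quadratic controller are included. For every sufficiently large degree $d$, and for $\epsilon$ small enough depending on $d$, the best sum-of-squares bound of degree $d$ on a ball exceeds the average cost on the closed-loop limit cycle by $\epsilon^{\Theta(d^3)}$. The sequential small-feedback algorithms cannot attain this accuracy. Started from a tunable function of degree $d$, they depart from the true cost by order $O(d^2)$ in $\epsilon$, whatever degrees are used afterwards. Started from the exact quadratic solution of the uncontrolled problem, they depart from it by second order.

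*Keywords:* Sum of squares; Long-time average; Small feedback; Degree bounds; Multiplicity estimates

## 1. Introduction

When a flow cannot be stabilized, or when stabilizing it costs too much, a controller can still be asked to lower a long-time average. Such averages are hard to compute, and it was suggested in [1] that the design be based on an upper bound instead. The bound is certified by a tunable polynomial $V$, found by sum-of-squares (SOS) programming. The size of the program grows with the degree of $V$, so it matters how much accuracy a given degree can provide.

To avoid the non-convexity of the design problem, Huang and Chernyshenko [2] expanded the controller, the tunable function and the bound in a small gain $\epsilon$. Their algorithms A-I and A-II fix the coefficients one order at a time. For A-II they proved that a negative first-order coefficient gives a better bound at small gain, and they tested the method on a model of vortex shedding. The later work [3] also justifies the expansion at first order.

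Bounds of this kind become sharp on suitable compact invariant domains as the degree grows [5, 6]. For limit cycles, modest degrees are often very accurate in computations [2, 4]. General degree bounds for SOS certificates [7, 8] relate the degree to a margin of positivity, but they do not determine what one fixed degree achieves as $\epsilon\to0$. We know of no earlier determination of that order of accuracy.

In the present work we determine it for the wake model and a class of controllers containing the quadratic controller of [2]. Let $U_d(\epsilon)$ be the best SOS bound of degree $d$ on a ball, and let $\langle\Phi\rangle_\epsilon$ be the average cost on the closed-loop cycle. Under Assumption 1 below, for all large $d$ and $0<\epsilon<\epsilon_d$,
$$\epsilon^{K_1d^3}\le U_d(\epsilon)-\langle\Phi\rangle_\epsilon\le\epsilon^{K_2d^3},$$
with $K_1,K_2>0$ independent of $d$. Thus the number of correct orders is proportional to the number of coefficients of $V$. The accuracy is attained by a function $V$ that is polynomial in $\epsilon$, as in the expansion of [2]. The order-by-order constraints of A-I and A-II, however, allow only $O(d^2)$ correct orders.

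The proofs keep only the highest harmonic at each order of $\epsilon$, a device similar to the one behind the semistandard map [9]. These harmonics define an invariant curve of a complex quadratic vector field. We show that the curve lies on no algebraic surface, and apply a multiplicity estimate of Nesterenko [10, 11] from transcendence theory. The same estimate yields both inequalities.

Section 2 recalls the bounding method and the multiplicity estimate, and Section 3 sets out the problem. The three theorems are proved in Section 4. Section 5 applies them to the data of [2], and Section 6 discusses their scope.

## 2. Background

### 2.1. Bound estimation by SOS

Let $\mathcal L$ denote differentiation along a polynomial system with state $\mathbf a$, and let $\Phi$ be a polynomial cost. For a polynomial $V$ and a constant $C$, put
$$F=\mathcal LV+\Phi-C .$$
If $F\le0$ on the ball $\mathcal D=\{|\mathbf a|\le\rho\}$, then $C$ bounds the long-time average of $\Phi$ on every trajectory that stays in $\mathcal D$ [1]. A tractable sufficient condition is
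$$-F=\Sigma_0+(\rho^2-|\mathbf a|^2)\Sigma_1,\qquad \Sigma_0,\Sigma_1\text{ are SOS}.\tag{1}$$

### 2.2. The sequential small-feedback algorithms

Suppose that the system and the cost depend polynomially on $\epsilon$. Substituting $V=\sum_{i\le N}\epsilon^iV_i$ and $C=\sum_{i\le N}\epsilon^iC_i$ gives $F=\sum_i\epsilon^iF_i$. We call $(V_i,C_i)_{i\le N}$ a *sequential solution* if there are polynomials $S_{ij}$ such that
$$G_i:=-F_i+\sum_{j<i}S_{ij}F_j\ge0\quad\text{on }\mathcal D,\qquad 0\le i\le N.\tag{2}$$
Algorithm A-II of [2] requires each $G_i$ to be SOS, and A-I requires this of the $S_{ij}$ as well. Both therefore produce sequential solutions.

### 2.3. A multiplicity estimate

Let $X$ be a polynomial vector field with coprime components on $\mathbb C^3$, with coordinates $(w,y_1,y_2)$. Let $y=h(w)$ be an invariant graph, analytic near $w=0$, on which $Xw\not\equiv0$. For a polynomial $P$, write $\operatorname{ord}P$ for the order of vanishing of $P(w,h(w))$ at $w=0$.

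**Lemma 1** (Nesterenko [10, Theorem 1.1]; see also [11, Theorem 1]). *Suppose there is a constant $n_0$ such that, for every $X$-invariant algebraic variety $Z\ne\mathbb C^3$, some polynomial $Q$ vanishing on $Z$ has $\operatorname{ord}Q\le n_0$. Then there is $c_1\ge1$ such that*
$$\operatorname{ord}P\le c_1(\deg_wP+1)(\deg_yP+1)^2\qquad\text{for all }P\neq0.\tag{3}$$

## 3. Problem Formulation

The model used in [2], of the type introduced in [12], has state $\mathbf a=(a_1,a_2,a_3)$. With $A=a_1+ia_2$, $s=|A|^2$ and $b=a_3$, it reads
$$\dot A=\Lambda(b)A+gu,\qquad \dot b=\alpha s-\sigma_3b,\tag{4}$$
where $\Lambda(b)=\sigma_r+i\omega-\nu b$, $\nu=\beta-i\gamma$ and $g=g_1+ig_2$. A bar denotes complex conjugation. The controller and the cost are
$$u=\epsilon u_1,\qquad u_1=2\operatorname{Re}\big(\psi(b)A\big),\qquad \Phi=\Phi_0+u^2,\qquad\Phi_0=\tfrac12|\mathbf a|^2,\tag{5}$$
where $\psi$ is a complex polynomial of degree at most one. Put
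$$b_*=\frac{\sigma_r}{\beta},\qquad s_*=\frac{\sigma_3b_*}{\alpha},\qquad\Omega=\omega+\gamma b_*,\qquad y=(s-s_*,\,b-b_*).$$

**Assumption 1.** *The numbers $\alpha,\beta,\sigma_3$ are positive and $8\sigma_r>\sigma_3$. The numbers $\gamma,\omega,g,\psi(b_*)$ are non-zero. The numbers $\Omega$ and $\sqrt{\sigma_3(8\sigma_r-\sigma_3)}$ are linearly independent over $\mathbb Q$.*

This assumption is in force throughout. Let $\mathcal L$ refer to the closed loop and $\mathcal L_0$ to the uncontrolled system. Then
$$\mathcal L_0y_1=-2\beta sy_2,\qquad\mathcal L_0y_2=\alpha y_1-\sigma_3y_2.\tag{6}$$
The Jacobian $B$ of (6) at $y=0$ has eigenvalues $\mu,\bar\mu$, where
$$\mu=\tfrac12\Big(-\sigma_3+i\sqrt{\sigma_3(8\sigma_r-\sigma_3)}\Big).$$
Hence the circle $y=0$ is a hyperbolic limit cycle, and it persists as a cycle $\mathcal C_\epsilon$ for small $\epsilon$. Time averages over $\mathcal C_\epsilon$ are written $\langle\cdot\rangle_\epsilon$.

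The uncontrolled problem has an exact solution that is quadratic in $\mathbf a$. With
$$c_0=\frac12+\frac{\sigma_3}{2\alpha b_*},\qquad V_*=\frac{2c_0+1}{4\beta\sigma_3}\,(\alpha y_1+\beta y_2^2)-\frac{y_2}{2\alpha},$$
equations (6) give
$$\langle\Phi\rangle_0-\Phi_0-\mathcal L_0V_*=c_0y_2^2.\tag{7}$$

Fix any $\rho$ with $\rho^2>s_*+b_*^2$. Let $U_d(\epsilon)$ be the infimum of the constants $C$ for which (1) holds with $V,\Sigma_0,\Sigma_1$ of degree at most $d$. The problem is to find the order in $\epsilon$ of $U_d(\epsilon)-\langle\Phi\rangle_\epsilon$.

## 4. Accuracy of bounds of long-time average cost under small feedback

### 4.1. Basic formalism

Put $W=\epsilon A^2$ and $\chi(b)=\bar g\psi(b)$. From (4) and (5),
$$\begin{aligned}\dot W&=2(\Lambda+\epsilon g\psi)W+2\epsilon^2\bar\chi s,\\ \dot s&=2s\operatorname{Re}(\Lambda+\epsilon g\psi)+\chi W+\bar\chi\bar W,\\ \dot b&=\alpha s-\sigma_3b.\end{aligned}\tag{8}$$

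Let $\mathcal S\subset\mathbb C[\mathbf a,\epsilon]$ be the algebra generated by $\epsilon,W,\bar W,y_1,y_2$. It contains $\Phi$ and is preserved by $\mathcal L$, $\mathcal L_0$ and conjugation. It is a free $\mathbb C[y]$-module with basis
$$M_{jl}=\epsilon^jA^{2l},\qquad M_{j,-l}=\bar M_{jl},\qquad0\le l\le j.$$
Let $\mathfrak n=(\epsilon,W,\bar W)\subset\mathcal S$. Then $\mathfrak n^j$ consists of the elements of $\mathcal S$ that are divisible by $\epsilon^j$ in $\mathbb C[\mathbf a,\epsilon]$. In particular,
$$\mathcal L\mathfrak n^j\subset\mathfrak n^j,\qquad(\mathcal L-\mathcal L_0)\mathfrak n^j\subset\mathfrak n^{j+1}.$$
For $p\in\mathcal S$, let $p^0\in\mathbb C[y]$ be its value at $\epsilon=0$, so that $p-p^0\in\mathfrak n$.

Formally setting $\epsilon=\bar W=0$ and $W=w$ in (8) gives a vector field on $\mathbb C^3$:
$$X:\qquad\dot w=2\Lambda(b)w,\qquad\dot s=2(\sigma_r-\beta b)s+\chi(b)w,\qquad\dot b=\alpha s-\sigma_3b.\tag{9}$$
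The point $\mathbf p$ given by $w=0$, $y=0$ is an equilibrium with eigenvalues $2i\Omega,\mu,\bar\mu$. The matrices $2in\Omega-B$ are invertible, so there is a unique formal invariant graph $\Gamma:\ y=h(w)$ through $\mathbf p$. It converges by the classical Briot–Bouquet theorem, because it solves an equation $wh'=\Xi(w,h)$ with $\Xi$ analytic. Its first coefficient satisfies
$$h_2'(0)=\frac{\alpha\chi(b_*)}{\det(2i\Omega-B)}\ne0.\tag{10}$$
From now on, $\operatorname{ord}$ refers to $\Gamma$.

To relate $\Gamma$ to the cycle, write $A=\sqrt s\,e^{i\theta}$ and fix a small $\epsilon_0>0$. Let $\mathcal R$ be the ring of complex-valued functions $\phi(\theta,\epsilon)$ that are $2\pi$-periodic in $\theta$, real-analytic for $|\epsilon|<\epsilon_0$, and have a Taylor series of the form
$$\sum_{j\ge0}\epsilon^j\sum_{|l|\le j}\phi_{jl}e^{2il\theta}.$$
Keeping the highest harmonics defines a ring homomorphism
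$$\tau:\mathcal R\to\mathbb C[[\zeta]],\qquad\tau\phi=\sum_j\phi_{jj}\zeta^j.$$
For $l\ge0$, the Fourier coefficients of $\phi$ in $\theta$ satisfy
$$\hat\phi(2l)=\epsilon^l\big(\phi_{ll}+O(\epsilon)\big).\tag{11}$$

**Lemma 2.** *The cycle $\mathcal C_\epsilon$ is symmetric under $A\mapsto-A$, and restriction to it maps $\mathcal S$ into $\mathcal R$. Under this restriction, $\tau\epsilon=\tau\bar W=0$. For every $P\in\mathbb C[w,y]$, the series $\tau P(W,y)$ vanishes to order exactly $\operatorname{ord}P$.*

*Proof.* We have $\dot\theta=\operatorname{Im}(\Lambda+\epsilon g\psi+\bar\chi\,\epsilon e^{-2i\theta})$ and $W=s\,\epsilon e^{2i\theta}$. Thus
$$dy/d\theta=\Psi(y,\epsilon,\epsilon e^{2i\theta},\epsilon e^{-2i\theta}),$$
with $\Psi$ analytic near zero, $\Psi(0)=0$ and $\partial_y\Psi(0)=B/\Omega$. Since $B$ has no imaginary eigenvalue, the implicit function theorem gives a unique small $2\pi$-periodic solution $y=\sum_{j\ge1}\epsilon^jY_j(\theta)$. It is analytic, and it is $\pi$-periodic by uniqueness.

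By induction, $(\partial_\theta-B/\Omega)Y_j$ contains only the harmonics $e^{2il\theta}$ with $|l|\le j$, and hence so does $Y_j$. Therefore $y_1,y_2,W,\bar W,\dot\theta\in\mathcal R$. Moreover, $\tau\epsilon=\tau\bar W=0$ and $\tau W=s_*\zeta+O(\zeta^2)$.

The map $\tau$ turns $\dot\theta\,\partial_\theta$ into $2i(\tau\dot\theta)\zeta\partial_\zeta$. Applying it to (8) shows that $(\tau W,\tau y)$ is a formal invariant curve of (9) through $\mathbf p$. By uniqueness of the graph, $\tau y=h(\tau W)$, which gives the last claim. ∎

We take $\epsilon_0$ so small that $\mathcal C_\epsilon\subset\mathcal D$ and $|\dot\theta|$ varies on $\mathcal C_\epsilon$ by a factor less than two. Then every continuous $\phi\ge0$ on $\mathcal C_\epsilon$ satisfies
$$|\hat\phi(n)|\le\hat\phi(0)\le2\langle\phi\rangle_\epsilon\qquad\text{for all }n.\tag{12}$$

### 4.2. Orders of vanishing along the complex curve

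**Lemma 3.** *No $X$-invariant irreducible algebraic curve passes through $\mathbf p$. Consequently (3) holds for $\Gamma$.*

*Proof.* By Assumption 1, the eigenvalues $2i\Omega,\mu,\bar\mu$ are linearly independent over $\mathbb Q$. Poincaré's formal linearization therefore gives coordinates at $\mathbf p$ in which
$$X=2i\Omega z_0\partial_{z_0}+\mu z_1\partial_{z_1}+\bar\mu z_2\partial_{z_2}.$$
Distinct monomials have distinct eigenvalues, so every $X$-stable ideal of $\mathbb C[[z]]$ is generated by monomials. It follows that the plane $w=0$ is $z_0=0$, and that $\Gamma$ is the $z_0$-axis. The formal germ of an invariant algebraic curve is reduced, so it is a union of axes. An irreducible invariant curve through $\mathbf p$ thus either lies in $w=0$ or contains $\Gamma$.

*Case 1: the curve lies in $w=0$.* Let $q(s,b)$ be its irreducible equation, so that $\mathcal L_0q=cq$ for a polynomial $c$. At $\mathbf p$, the polynomial $q$ is a unit times $z_1$, $z_2$ or $z_1z_2$. Hence
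$$c(\mathbf p)\in\{\mu,\bar\mu,-\sigma_3\}.$$

Give $s$ weight two and $b$ weight one. Since $\mathcal L_0$ raises weights by at most one, $c$ is an affine function of $b$. The polynomial $q(0,b)$ is non-zero and satisfies $-\sigma_3b\,\partial_bq(0,b)=c\,q(0,b)$. So $q(0,b)$ is a multiple of some $b^n$, and $c=-n\sigma_3$. As $\mu$ is not real, $n=1$.

Because $c$ is constant, the part of $q$ of highest weight is annihilated by $s(\alpha\partial_b-2\beta b\,\partial_s)$. It is therefore a multiple of a power of $\alpha s+\beta b^2$. This makes $n$ even, a contradiction.

*Case 2: the curve contains $\Gamma$.* Pass to its compact Riemann surface. The functions $w,s,b$ generate the field of meromorphic functions, and $w,b$ are non-constant by (10). In a local coordinate $t$, write
$$X=\xi t^{1-r}(1+O(t))\,\partial_t,\qquad\xi\ne0.$$
If $\phi$ has order $e\neq0$ at $t=0$, then $X\phi/\phi\sim e\xi t^{-r}$. If $\phi$ is regular, then $X\phi=O(t^{1-r})$. We use these facts together with
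$$\frac{Xw}{w}=2\Lambda(b),\qquad\frac{\chi(b)w}{s}=\frac{Xs}{s}-2(\sigma_r-\beta b),\qquad\alpha s=Xb+\sigma_3b.\tag{13}$$

(a) *The function $s$ is regular wherever $w$ and $b$ are.* Otherwise $Xb$ has a pole, so $r\ge2$. Then $Xs/s$ has a pole, contrary to the second equation of (13).

(b) *A pole of $b$ of order $j$ is a pole of $w$ of order at least $2j$.* Let $b\sim b_0t^{-j}$. The first equation of (13) gives $r\ge j$, and the third shows that $s$ has a pole of order $j+r$.

If $r>j$, then $w$ has order zero. The left side of the second equation is then regular while its right side has a pole, which is impossible.

So $r=j$, and the order $e$ of $w$ is non-zero, with $e\xi=-2\nu b_0$. The coefficient of $t^{-j}$ on the right of the second equation is
$$-2j\xi+2\beta b_0=2b_0(\beta+2j\nu/e).$$
It is non-zero because $\nu$ is not real. Thus $\chi(b)w$ has a pole of order $3j$, and the claim follows from $\deg\chi\le1$.

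(c) *The function $w$ has at most two zeros. They are simple, and $b$ takes distinct values in $\{0,b_*\}$ at them.* At a zero of $w$, both $b$ and $s$ are regular, by (b) and (a). The first equation of (13) gives $r\le0$, so $Xs=Xb=0$ there. The zero therefore lies over an equilibrium in $w=0$, which is either $\mathbf p$ or $s=b=0$.

At these equilibria $\Lambda$ equals $i\Omega$ and $\sigma_r+i\omega$, respectively. Hence $r=0$, and $\xi$ is a positive multiple of $\Lambda$. The Jacobian $B'$ within the plane $w=0$ has eigenvalues $\mu,\bar\mu$ in the first case and $2\sigma_r,-\sigma_3$ in the second. None of these is a real multiple of the corresponding $\Lambda$. So each equilibrium has a unique formal invariant graph $(s,b)=\tilde h(w)$.

The difference $v=(s,b)-\tilde h(w)$ satisfies $Xv=(B'+O(t))v$. If $v\ne0$, its leading coefficient is an eigenvector of $B'$ whose eigenvalue is a positive multiple of $\xi$. This is impossible, so $(s,b)=\tilde h(w)$. Since $w,s,b$ generate the function field, the zero is simple and is determined by the equilibrium. This proves (c).

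Counting poles and zeros, (b) and (c) give $2\deg b\le\deg w\le2$. Hence $b$ is a global coordinate, and $w$ is a multiple of $b(b-b_*)$. The first equation of (13) then gives
$$Xb=\frac{2\Lambda(b)\,b(b-b_*)}{2b-b_*}.$$
Since $\operatorname{Re}\Lambda(b_*/2)=\sigma_r/2\neq0$, the function $s$ has a pole at $b=b_*/2$. This contradicts (a).

*The hypothesis of Lemma 1.* An irreducible invariant surface through $\mathbf p$, other than $w=0$, would meet that plane in an invariant curve through $\mathbf p$. So if $Z\ne\mathbb C^3$ is invariant, all its components through $\mathbf p$ lie in $w=0$. Multiply $w$ by a polynomial that vanishes on the other components but not at $\mathbf p$. The product vanishes on $Z$ and has order one. ∎

The upper estimate (3) also implies that every order of vanishing occurs at low degree.

**Lemma 4.** *For every $n\ge0$ there is $P_n\in\mathbb C[w,y]$ with $\operatorname{ord}P_n=n$ and $\deg P_n\le c_2(n+1)^{1/3}$, where $c_2$ is independent of $n$.*

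*Proof.* Put $c=8c_1$. For $n<c$ take $P_n=w^n$. Otherwise let $m=\lfloor(n/c)^{1/3}\rfloor$. Counting coefficients gives a non-zero $Q$ of degree at most $m$ with
$$\operatorname{ord}Q\ge\tbinom{m+3}{3}-1\ge\frac{m^3}{6}\ge\frac{n}{48c}.$$
By (3), $\operatorname{ord}Q\le cm^3\le n$. Define $P_n=Q\,P_{n-\operatorname{ord}Q}$ recursively. The index shrinks by a factor at most $1-1/(48c)$ at each step, so
$$\deg P_n\le c+n^{1/3}\sum_{j\ge0}\Big(1-\frac1{48c}\Big)^{j/3}.\qquad∎$$

### 4.3. A limit on the accuracy of polynomial bounds

The first theorem requires no SOS property, and it places no restriction on the size of the coefficients of $V$.

**Theorem 1.** *Consider (4)–(5) under Assumption 1. There is $K_1>0$ such that the following holds for every $d\ge2$ and all sufficiently small $\epsilon>0$, depending on $d$. If $\deg V\le d$ and $F\le0$ on $\mathcal C_\epsilon$, then*
$$C-\langle\Phi\rangle_\epsilon\ge\epsilon^{K_1d^3}.$$

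*Proof.* Let $G$ be the even part of $-F$ under $A\mapsto-A$. Then $G\ge0$ on $\mathcal C_\epsilon$, $\deg G\le d+2$, and $\langle G\rangle_\epsilon=C-\langle\Phi\rangle_\epsilon$. The point $\mathbf a=0$ is an equilibrium of zero cost, so
$$G(0)=C\ge\langle\Phi\rangle_\epsilon.\tag{14}$$

Let $\mathcal E$ be the real vector space of polynomials $P\in\mathbb C[w,y]$ of degree at most $d+2$ for which $P(0,y)$ has real coefficients. For $P\in\mathcal E$ put
$$G_P=P(W,y)+\overline{P(W,y)}-P(0,y)\in\mathcal S.$$
At any fixed $\epsilon>0$, we have $G=G_P$ for some $P\in\mathcal E$.

Let $n=\lfloor c_1(d+3)^3\rfloor$. By Lemmas 2 and 3, the series $\tau G_P=\tau P(W,y)$ has order at most $n$ unless $P=0$. By (11), the linear map
$$P\longmapsto\big(\epsilon^{-l}\hat G_P(2l)\big)_{0\le l\le n}\tag{15}$$
is therefore analytic in $\epsilon$ and injective at $\epsilon=0$. Since $\mathcal E$ has finite dimension, the map is uniformly bounded below for small $\epsilon$.

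Now $G(0)=P(0,-s_*,-b_*)$, so (12) gives constants $c,c'>0$, depending on $d$, with
$$2\langle G\rangle_\epsilon\ge\max_{0\le l\le n}|\hat G(2l)|\ge c\,\epsilon^n\|P\|\ge c'\epsilon^n|G(0)|.$$
By (14), $G(0)$ is bounded away from zero. Hence $\langle G\rangle_\epsilon\ge\epsilon^{n+1}$ for small $\epsilon$. ∎

**Remark 1.** It is known that an exact bound forces $F$ to vanish on the extremal periodic orbit [5]. For each $d$, the map (15) is injective outside a discrete subset of $(-\epsilon_0,\epsilon_0)$. By (14), for all but countably many $\epsilon\in(0,\epsilon_0)$, no polynomial $V$ of any degree certifies $C=\langle\Phi\rangle_\epsilon$.

### 4.4. Construction of bounds that attain the limit

We first build an approximate certificate by ordinary perturbation theory, and then lower its degree using polynomials that are very small on the cycle.

Fix $k\ge1$ and define
$$J=\{p\in\mathcal S:\ p=O(\epsilon^k)\text{ on }\mathcal C_\epsilon\}.$$
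This ideal contains $\mathfrak n^k$ and is closed under conjugation.

Call an element of $\mathbb C[\mathbf a,\epsilon]$ *short* if its degree in $\mathbf a$ is at most $Kk^{1/3}$. The constant $K$ is independent of $k$ and will be enlarged a fixed number of times. An element of $\mathcal S$ is short exactly when it can be written over $\mathbb C[\epsilon]$ with degree $O(k^{1/3})$ in $y,W,\bar W$. Constants that do not refer to degrees may depend on $k$.

Choose $\eta>0$ so small that the quadratic form
$$H_0(v)=\eta\alpha v_1^2-\eta\sigma_3v_1v_2+(c_0-2\eta\beta\rho^2)v_2^2$$
is positive definite, and put $H(v)=H_0(v)+2\eta\beta(\rho^2-s)v_2^2$.

**Lemma 5.** *There are real $E_1,E_2\in J$ with $E_i^0=y_i$, a real $V\in\mathcal S$ with $V^0=V_*-\eta y_1y_2$, and $C\in\mathbb R[\epsilon]$, such that*
$$C-\Phi-\mathcal LV\equiv H(E)\pmod{\mathfrak nJ^2}.\tag{16}$$
*Moreover, every $p\in J$ satisfies*
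$$p\equiv\ell_1(y)E_1+\ell_2(y)E_2+\sum_{|l|\le k}\lambda_lM_{kl}\pmod{\mathfrak nJ},\tag{17}$$
*with constants $\lambda_l$ and polynomials $\ell_i$ of degree at most $\deg p^0$.*

*Proof.* On the cycle,
$$M_{jl}=s_*^{|l|}\epsilon^je^{2il\theta}+O(\epsilon^{j+1}).\tag{18}$$
We can therefore remove the Taylor terms of $y_i$ of orders $1,\dots,k-1$ in turn by subtracting constant multiples of the $M_{jl}$. The real part of the result is $E_i$.

Write $(E)$ for the ideal generated by $E_1,E_2$. Since $y\equiv E$ modulo $\mathfrak n$, we have $y_i\mathfrak n^j\subset\mathfrak n^j(E)+\mathfrak n^{j+1}$. Repeated use of this inclusion shows that every $p\in\mathcal S$ satisfies
$$p\equiv p^0(E)+\sum_{1\le j\le k}\ \sum_{|l|\le j}\lambda_{jl}M_{jl}$$
modulo $\mathfrak n(E)+\mathfrak n^{k+1}$, which is contained in $\mathfrak nJ$. If $p\in J$, then (18) forces $p^0(0)=0$ and $\lambda_{jl}=0$ for $j<k$. Writing $p^0=\ell_1y_1+\ell_2y_2$ gives (17).

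For (16), start with $V=V_*-\eta y_1y_2$ and $C=\langle\Phi\rangle_0$. By (6) and (7), $C-\Phi_0-\mathcal L_0V=H(y)$. Hence
$$C-\Phi-\mathcal LV-H(E)\in I_j:=\mathfrak n(E)^2+\mathfrak n^j\tag{19}$$
holds for $j=1$.

Suppose it holds for some $j\geq1$. Products of an element of $\mathfrak n^j$ with two components of $y$ lie in $I_{j+1}$. Modulo $I_{j+1}$, the left side of (19) is therefore $\sum_lM_{jl}r_l(y)$ with $r_l$ affine. For $l\ge0$,
$$\mathcal L\big(M_{jl}v(y)\big)\equiv M_{jl}\big(2l\Lambda(b)+\mathcal L_0\big)v\pmod{\mathfrak n^{j+1}}.$$
On $\mathbb C[y]/(y_1,y_2)^2$, the operator on the right has eigenvalues $2il\Omega$, $2il\Omega+\mu$ and $2il\Omega+\bar\mu$. It is invertible for $l>0$, and for $l=0$ its range consists of all linear forms. The case $l<0$ is conjugate.

So the residual can be removed by adding terms $M_{jl}v_l(y)$ to $V$ and a multiple of $\epsilon^j$ to $C$. Taking real parts gives (19) for $j+1$. Finally, $I_{2k+1}\subset\mathfrak nJ^2$. ∎

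The next two lemmas reduce the degree.

**Lemma 6.** *There is an integer $D=O(k^{1/3})$ such that every element of $\mathcal S$ is congruent modulo $J$ to a polynomial over $\mathbb C[\epsilon]$ of degree at most $D-2$ in $y,W,\bar W$.*

*Proof.* With $P_n$ from Lemma 4, put $e_0=1$, $e_l=WP_{l-1}(W,y)$ and $e_{-l}=\bar e_l$ for $1\le l<k$. By Lemma 2, $\tau e_l$ has order exactly $l$ for $l\ge0$, and $\tau e_l=0$ for $l<0$.

Let $\phi\in\mathcal R$. Subtracting a constant combination of $e_0,\dots,e_{k-1}$ makes $\phi_{jj}=0$ for $j<k$. Subtracting a constant combination of $e_{-1},\dots,e_{1-k}$ then makes $\phi_{j,-j}=0$ for $j<k$, without changing any $\phi_{jj}$. What remains has the form $\epsilon\phi_1+O(\epsilon^k)$ with $\phi_1\in\mathcal R$.

Repeating this $k$ times writes $\phi$ as a $\mathbb C[\epsilon]$-combination of the $e_l$, up to $O(\epsilon^k)$. The $e_l$ have degree $O(k^{1/3})$. ∎

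**Lemma 7.**

1. *If $p\in\mathcal S$ and $p^0$ is short, then $p$ is congruent modulo $\mathfrak nJ^3$ to a short element, which can be taken real if $p$ is real.*
2. *The ideal $J$ has short real generators $Q_1,\dots,Q_r$ such that every short element of $\mathfrak nJ^2$ equals $\sum_{i,j}n_{ij}Q_iQ_j$ with short $n_{ij}\in\mathfrak n$.*

*Proof.* Map the polynomial ring $\mathbb C[\epsilon][x_1,\dots,x_4]$ onto $\mathcal S$ by $x\mapsto(y_1,y_2,W,\bar W)$. The kernel is generated by
$$\Delta=x_3x_4-\epsilon^2(s_*+x_1)^2,$$
and the preimage of $\mathfrak n$ is $\tilde{\mathfrak n}=(\epsilon,x_3,x_4)$. In this ring, degrees and shortness refer to $x$.

Apply Lemma 6 to $x_i^{D-1}$ and multiply by $x_i$. This gives polynomials
$$T_i=x_i^D+\text{terms of lower degree},$$
each divisible by $x_i$ and mapping into $J$. Let $\mathfrak t=(T_1,\dots,T_4)$, and consider the products
$$\epsilon^jx^{\mathbf m}T^{\mathbf n},\qquad j\ge0,\quad0\le m_i<D,\quad\mathbf n\in\mathbb Z_{\ge0}^4.$$
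Their leading forms are the monomials $\epsilon^jx^{\mathbf m+D\mathbf n}$. They therefore form a basis with the following properties.

- Those of degree at most $n$ span the polynomials of degree at most $n$.
- Those with $|\mathbf n|\ge3$ span $\mathfrak t^3$.
- Those with a factor $\epsilon,x_3,x_4,T_3$ or $T_4$ span $\tilde{\mathfrak n}$. Indeed they lie in $\tilde{\mathfrak n}$, and the others reduce to a basis of $\mathbb C[x_1,x_2]$.

Let $\Pi$ be the linear map that discards the basis elements with $|\mathbf n|\ge3$. Then
$$\deg\Pi q<6D,\qquad q-\Pi q\in\mathfrak t^3,\qquad\Pi\tilde{\mathfrak n}\subset\tilde{\mathfrak n}.$$

For part 1, write $p=p^0+\epsilon q_1+Wq_2+\bar Wq_3$ and apply $\Pi$ to lifts of the $q_i$. If $p$ is real, take the real part.

For part 2, apply $\Pi$ to lifts of a finite generating set of $J$ and adjoin the $T_i$. Let the $Q_i$ be the real and imaginary parts of the images in $\mathcal S$. They are short and generate $J$.

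Let $p\in\mathfrak nJ^2$ be short. With short lifts $\tilde p$ and $\tilde Q_i$, write
$$\tilde p=\sum\tilde n_{ij}\tilde Q_i\tilde Q_j+q\Delta,\qquad\tilde n_{ij}\in\tilde{\mathfrak n}.$$
The remainder
$$\tilde p-\sum(\Pi\tilde n_{ij})\tilde Q_i\tilde Q_j-(\Pi q)\Delta$$
is short and belongs to $\tilde{\mathfrak n}\cap\mathfrak t^3$. It is thus a combination of short basis elements that lie in $\tilde{\mathfrak n}$ and have at least three factors $T_i$. From each of them we can split off two such factors and leave a short cofactor in $\tilde{\mathfrak n}$. The image of each $T_i$ is a constant combination of the $Q_j$, so part 2 follows. ∎

**Theorem 2.** *Consider (4)–(5) under Assumption 1. There are $K_2>0$ and $d_0$ with the following property. For every $d\ge d_0$ there are real polynomials $V(\mathbf a,\epsilon)$ and $C(\epsilon)$ such that, for all sufficiently small $\epsilon>0$, depending on $d$, condition (1) holds with $V,\Sigma_0,\Sigma_1$ of degree at most $d$ in $\mathbf a$, and*
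$$C(\epsilon)-\langle\Phi\rangle_\epsilon\le\epsilon^{K_2d^3}.$$

*Proof.* Write $p\succeq q$ if, for every sufficiently small $\epsilon>0$, the difference $p-q$ has the form of the right side of (1) with degrees $O(k^{1/3})$. For short polynomials we have
$$\Big|\sum_{i=1}^mp_i\Big|^2\preceq m\sum_{i=1}^m|p_i|^2,\qquad|qp|^2\preceq L|p|^2,\qquad|np|^2\preceq L\epsilon^2|p|^2\quad(n\in\mathfrak n),\tag{20}$$
where $L$ depends on $q$ or $n$ but not on $\epsilon$. In the first inequality, the difference is $\sum_{i<j}|p_i-p_j|^2$. For the second, expand $q$ in monomials, apply the first, and use $a_i^2|p|^2\preceq\rho^2|p|^2$ repeatedly. The third is the second with $q=n/\epsilon$.

Take $V,C,E$ from Lemma 5. By Lemma 7, there are short $V',E_i',Z_l$ congruent to $V,E_i,M_{kl}$ modulo $\mathfrak nJ^3$, with $V'$ and $E_i'$ real. Put
$$G=C+\epsilon^{2k}-\Phi-\mathcal LV',\qquad\Sigma=H(E')+\frac1{2k+1}\sum_{|l|\le k}s_*^{-2|l|}|Z_l|^2.$$
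Both are short. We claim that
$$G\equiv\Sigma\pmod{\mathfrak nJ^2}.\tag{21}$$

The Leibniz rule gives $\mathcal L(\mathfrak nJ^3)\subset\mathfrak nJ^2$, so (16) yields $G\equiv H(E')+\epsilon^{2k}$. Next,
$$\epsilon^{2k}y_i\in\epsilon^{2k}E_i+\mathfrak n^{2k+1}\subset\mathfrak nJ^2.$$
Therefore $|Z_l|^2\equiv|M_{kl}|^2=\epsilon^{2k}s^{2|l|}\equiv\epsilon^{2k}s_*^{2|l|}$, which proves (21).

It remains to absorb the error in (21). Since $H_0$ is positive definite and $\rho^2-s=(\rho^2-|\mathbf a|^2)+b^2$, there is $c>0$ with
$$\Sigma\succeq c\Big(E_1'^2+E_2'^2+\sum_l|Z_l|^2\Big).$$
By (17), each generator $Q_i$ of Lemma 7 is congruent modulo $\mathfrak nJ$ to a combination $Q_i'$ of $E_1',E_2'$ and the $Z_l$ with short coefficients. By (20), there is $\delta>0$, independent of $\epsilon$, such that
$$\Sigma\succeq\delta\sum_i|Q_i'|^2.$$

Define $R$ by
$$G=\Big(\Sigma-\delta\sum_i|Q_i'|^2\Big)+\delta\sum_iQ_i^2+R.\tag{22}$$
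Then $R$ is real and short, and it lies in $\mathfrak nJ^2$ by (21). By Lemma 7, $R=\sum n_{ij}Q_iQ_j$ with short $n_{ij}\in\mathfrak n$, which we may take real. By (20),
$$2n_{ij}Q_iQ_j\succeq-\epsilon^{-1}(n_{ij}Q_i)^2-\epsilon Q_j^2\succeq-\epsilon(LQ_i^2+Q_j^2).$$
For small $\epsilon$, the middle term of (22) thus absorbs $R$, and $G\succeq0$.

This is (1) for the function $V'$ and the bound $C+\epsilon^{2k}$, with all degrees at most $Kk^{1/3}$. By (21), $G\in J^2$, so
$$C+\epsilon^{2k}-\langle\Phi\rangle_\epsilon=\langle G\rangle_\epsilon=O(\epsilon^{2k}),$$
which is at most $\epsilon^k$ for small $\epsilon$. For $d\ge K$, take $k=\lfloor(d/K)^3\rfloor$. The theorem follows with $K_2=1/(2K^3)$. ∎

Theorems 1 and 2 together give the two-sided estimate of $U_d(\epsilon)$ stated in Section 1.

**Remark 2.** By Theorem 2, the largest average cost of a trajectory staying in $\mathcal D$ exceeds $\langle\Phi\rangle_\epsilon$ by $O(\epsilon^k)$ for every $k$. After increasing $K_1$, the same two-sided estimate therefore holds with the error measured from that largest average.

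### 4.5. Accuracy of the sequential algorithms

**Theorem 3.** *Consider (4)–(5) under Assumption 1, and a sequential solution $(V_i,C_i)_{i\le N}$ with $\deg V_0\le d$, where $d\ge2$. The later $V_i$ and the multipliers may have any degree. There are an integer $n\le c_1(d+2)^2$ and a constant $c>0$, determined by $V_0$ and $C_0$, such that if $N\ge n$, then*
$$\sum_{i\le N}\epsilon^iC_i-\langle\Phi\rangle_\epsilon\ge c\,\epsilon^n$$
*for all sufficiently small $\epsilon>0$. If $V_0=V_*$ and $C_0=\langle\Phi\rangle_0$, then $n=2$.*

*Proof.* Solving the triangular system (2) gives $-F_i=G_i+\sum_{j<i}S'_{ij}G_j$ with polynomial $S'_{ij}$. Hence, uniformly on $\mathcal D$ and for small $\epsilon$,
$$-\sum_{i\le N}\epsilon^iF_i=\sum_{j\le N}\epsilon^j\big(1+O(\epsilon)\big)G_j\ge\big(1-O(\epsilon)\big)G_0.$$
Averaging over $\mathcal C_\epsilon$ gives
$$\sum_{i\le N}\epsilon^iC_i-\langle\Phi\rangle_\epsilon\ge\big(1-O(\epsilon)\big)\langle G_0\rangle_\epsilon-O(\epsilon^{N+1}).\tag{23}$$

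Let $G$ be the even part of $G_0$. It is non-negative on $\mathcal D$ and has the same average over $\mathcal C_\epsilon$. It is non-zero, because $G(0)=C_0\ge\langle\Phi\rangle_0>0$.

Let $A^{2m}q(y)$, with $m\ge0$ and $q\ne0$, be its highest harmonic, and put $n=\operatorname{ord}q$. The polynomial $q$ has degree at most $d+1$ and does not involve $w$. So (3) gives $n\le c_1(d+2)^2$.

Now $\epsilon^mG\in\mathcal S$, and $\tau(\epsilon^mG)=\tau(W^mq)$ has order $m+n$. By (11), $|\hat G(2m+2n)|$ is at least a positive multiple of $\epsilon^n$. By (12), so is $\langle G_0\rangle_\epsilon$, and (23) proves the inequality.

For $V_0=V_*$ and $C_0=\langle\Phi\rangle_0$, equation (7) gives $m=0$ and $q=c_0y_2^2$. Then $n=2$ by (10). ∎

**Remark 3.** Stopping at $N<n$ leaves an uncontrolled remainder $O(\epsilon^{N+1})$, so it does not certify a higher order either. The loss occurs because $G_0$ is fixed before the cycle moves, and the later steps can neither cancel it nor change its weight by more than $O(\epsilon)$. The certificate of Theorem 2 instead squares polynomials whose zeros follow the cycle.

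## 5. Illustrative example

The parameters used in [2], taken as exact decimals, are
$$\sigma_r=0.05439,\quad\sigma_3=0.05347,\quad\alpha=0.02095,\quad\beta=0.02116,$$
$$\gamma=-0.03504,\quad\omega=0.9232,\quad g_1=-0.15402,\quad g_2=0.046387.$$
The quadratic controller found there is
$$u_1=(45.37+399.49a_3)a_1-(28.47+142.76a_3)a_2.$$

### 5.1. Bounds of fixed degree

This controller has the form (5), with $\psi(b_*)\ne0$. The frequency $\Omega\approx0.833$ is rational and non-zero. Also,
$$\sigma_3(8\sigma_r-\sigma_3)=5347\cdot38165\cdot10^{-10}.$$
The integer $5347\cdot38165$ is divisible by $5$ but not by $25$, so the square root is irrational. Thus Assumption 1 holds, and Theorems 1–3 apply.

The directly optimized bounds in [2] are numerically tight at small gain. Theorem 1 shows that, at any fixed degree, they are inexact for all sufficiently small positive gains.

### 5.2. Bounds from the sequential algorithms

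Up to an additive constant,
$$V_*\approx13.85(a_1^2+a_2^2)+13.99a_3^2-95.80a_3.$$
This agrees to about one per cent with the function computed numerically in [2].

Averaging the second equation of (8) at first order shows that
$$\langle y_2\rangle_\epsilon=\frac{\operatorname{Re}\big(g\psi(b_*)\big)}{\beta}\,\epsilon+O(\epsilon^2),$$
where the coefficient is approximately $-4.34\times10^3$. Also $c_0\approx0.996$ and $\langle y_2^2\rangle_\epsilon\ge\langle y_2\rangle_\epsilon^2$. By (7) and (23), every sequential solution that starts from $(V_*,\langle\Phi\rangle_0)$ and has $N\ge2$ therefore satisfies
$$\sum_{i\le N}\epsilon^iC_i-\langle\Phi\rangle_\epsilon\ge1.8\times10^7\,\epsilon^2$$
for all sufficiently small $\epsilon>0$. Further steps and higher degrees cannot remove this error.

## 6. Conclusion

For the three-mode wake model and the controllers (5), under Assumption 1, SOS bounds of large degree $d$ on a ball reproduce $\Theta(d^3)$ orders of the average cost in the feedback gain. No polynomial tunable function of that degree improves this growth rate. A power expansion of the tunable function is enough to attain it, but imposing the sequential constraints (2) limits the accuracy to $O(d^2)$ orders.

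The results concern the bound for a given controller. The admissible range of $\epsilon$ depends on $d$ and has not been estimated, so they give no convergence rate at a fixed gain. The lower bounds also apply to the SOS programs of [2], which have no ball multiplier, whereas the construction uses that multiplier. It remains open whether the exponent $d^2$ in Theorem 3 is sharp, and whether the attainable order is typically $\Theta(d^n)$ for limit cycles in $n$ dimensions.
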